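# When Finite Data Speeds Up Training: Linear Convergence of Over-Parameterized ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent on a one-hidden-layer ReLU network that has more neurons than the teacher generating its labels. On the Gaussian population loss, one surplus neuron is known to degrade linear convergence to the rate $s^{-3}$ in the training time $s$. We show that this exponential slowdown does not occur on a finite training set. For a single teacher neuron, any fixed width, and $n\gtrsim d$ samples in dimension $d$, randomly initialized gradient descent has training loss $O(s^{-3}e^{-csd/n})$ and test loss $O((1/s+d/n)^3)$. This holds whether one or both layers are trained. A lower bound shows that the exponent $3$ and the crossover time $n/d$ are both sharp. The upper bounds also hold locally for every teacher with positive outer weights and pairwise non-parallel neurons. The proof follows the trajectory through three phases. Its main ingredients are a uniform concentration bound for thin wedges and an error bound for the random polyhedron of interpolating networks.

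## 1 Introduction

### 1.1 Motivation

Networks are usually trained with more neurons than the target requires, and the surplus can be costly. A student with one neuron learns a single ReLU at a linear rate from $O(d)$ Gaussian samples [3]. With two or more neurons, Xu and Du [2] proved that the population loss decays only like $s^{-3}$. The cause is geometric: near its minimizers, the over-parameterized population loss satisfies no Polyak–Łojasiewicz (PL) inequality [4].

These results leave open what happens when gradient descent (GD) reuses a finite dataset. The empirical loss is nonsmooth, and near a degenerate minimizer its fluctuations could create spurious stationary points.

> *Does GD on an over-parameterized ReLU network reach zero training loss from $O(d)$ Gaussian samples? If so, is it still exponentially slower than with exact parameterization?*

Our starting point is an idea of Tinaz, Xie and Soltanolkotabi [1], who fit a linear target with exactly two neurons. They control the sample covariance uniformly over intersections of half-spaces, so that the sampling error shrinks with the parameter error. They then inherit a linear rate from a population PL inequality.

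Here there is no such inequality to inherit. We instead carry their concentration principle down to wedges of angle $d/n$. At that scale the sample supplies curvature that the population loss lacks.

Our contributions are the following.

- **Global linear convergence.** For a single teacher neuron and any fixed width, GD from small random initialization converges linearly to zero training loss with $O(d)$ samples.
- **The price of over-parameterization.** The $s^{-3}$ regime lasts for a time of order $n/d$ and then ends. We prove both directions.
- **A fast test error.** Without regularization, the limit has test loss $O((d/n)^3)$.
- **General teachers.** The empirical loss satisfies a PL inequality with constant of order $d/n$, on a neighborhood whose size does not depend on $n$ or $d$.

### 1.2 Problem Formulation

**Data Model** – The inputs $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,I_d)$. With $\phi(t)=\max(t,0)$, their labels are given by
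$$f^*(x)=\sum_{l=1}^k\phi(a_l^\top x).$$

**Network Model** – The student is $f_\Theta(x)=\sum_{j=1}^m v_j\phi(w_j^\top x)$, where $\Theta=(v_j,w_j)_{j\le m}$ and $m\ge k$.

**Training Loss** – Let $\mathbb E_n$ denote the sample average, $\|F\|_n^2=\mathbb E_nF^2$, and $R=f_\Theta-f^*$. The training and test losses are $\widehat{\mathcal L}=\frac12\|R\|_n^2$ and $\mathcal L=\frac12\mathbb E R^2$. GD with step size $\mu$ is
$$w_j^+=w_j-\mu v_jg_j,\qquad v_j^+=v_j-\iota\mu\langle w_j,g_j\rangle,\qquad g_j=\mathbb E_n\big[R\,\mathbb 1\{w_j^\top x\ge0\}\,x\big].\tag{1}$$
Both layers are trained when $\iota=1$. When $\iota=0$ the outer weights are constants rather than variables, as in [2]. We write (1) as $\Theta^+=\Theta-\mu\nabla\widehat{\mathcal L}$. Throughout, $C_0,c_0>0$ denote absolute constants.

## 2 Landscape Analysis: Why should a finite sample help?

Splitting a teacher neuron $a$ into $a/2\pm h$, with $h\perp a$, changes the network by about $\|h\|$ on a wedge of probability about $\|h\|$. The population loss is therefore cubic in $\|h\|$. The training loss, however, vanishes as soon as the wedge contains no sample. GD only has to reach a polyhedron, and it need not merge the two neurons.

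**Definition.** A point $\Theta^*$ is a *$\kappa$-regular minimizer* if there is an assignment $j\mapsto l(j)$ such that:

1. $w_j^*$ is a positive multiple of $a_{l(j)}$, and $\sum_{l(j)=l}v_j^*w_j^*=a_l\ne0$ for each $l$;
2. $\kappa^{-1}\le v_j^*,\|w_j^*\|\le\kappa$ for each $j$;
3. $\mathbb E\Lambda_r^2\ge\kappa^{-1}\|r\|^2$ for all $r=(r_1,\dots,r_k)\in\mathbb R^{kd}$, where $\Lambda_r(x)=\sum_l\mathbb 1\{a_l^\top x\ge0\}r_l^\top x$.

Condition 3 holds with $\kappa=2$ when $k=1$. It holds with a dimension-free $\kappa$ whenever no two teacher neurons lie on the same line (Appendix A).

Define the activation cells
$$\mathcal C_l=\{w:\ \operatorname{sgn}(a_l^\top x_i)\,w^\top x_i\ge0\ \text{ for all }i\}$$
and the set
$$\mathcal S=\Big\{\Theta:\ v_j\ge0,\ \ v_jw_j\in\mathcal C_{l(j)},\ \ \textstyle\sum_{l(j)=l}v_jw_j=a_l\ \text{ for all }j,l\Big\}.$$
This set is closed, contains $\Theta^*$, and consists of networks with zero training loss.

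**Theorem 1 (Empirical landscape).** *Let $K=(2m\kappa)^{C_0}$ and $n\ge Kd$. With probability at least $1-C_0ke^{-c_0d}$, the following holds for every $\kappa$-regular minimizer $\Theta^*$ and every $\Theta$ with $\|\Theta-\Theta^*\|\le1/K$. If $\bar\Theta$ is a nearest point of $\mathcal S$ and $D=\|\Theta-\bar\Theta\|$, then*
$$\langle\nabla\widehat{\mathcal L}(\Theta),\Theta-\bar\Theta\rangle\ \ge\ \widehat{\mathcal L}(\Theta)\ \ge\ \frac1K\Big(D+\frac dn\Big)D^2 .$$

In particular $\|\nabla\widehat{\mathcal L}\|^2\ge\frac{d}{Kn}\widehat{\mathcal L}$. The constant vanishes as $n\to\infty$, in agreement with [4].

## 3 Main Results: Convergence of Gradient Descent

**Theorem 2 (Global convergence).** *Let $f^*(x)=\phi(a^\top x)$ with $\|a\|=1$, and let $K=(2m)^{C_0}$. Draw $w_j^{(0)}\sim\mathcal N(0,\frac{\sigma^2}dI_d)$ independently. Set $v_j^{(0)}=\|w_j^{(0)}\|$ if $\iota=1$, and $v_j=1$ if $\iota=0$. Assume*
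$$\sigma\le\frac1K,\qquad \mu\le\frac{\sigma^{1-\iota}}{K\log(1/\sigma)},\qquad n\ge Kd\log^3(1/\sigma).$$
*With probability at least $1-C_0me^{-c_0d}$, GD converges to a global minimizer of $\widehat{\mathcal L}$. Moreover, there is $T\le C_0\log(1/\sigma)/\mu$ such that for all $\tau\ge T$, with $s=\mu(\tau-T)$,*
$$\widehat{\mathcal L}(\Theta^{(\tau)})\le\frac{K}{(1+s)^3}\exp\Big(-\frac{sd}{Kn}\Big),\qquad \mathcal L(\Theta^{(\tau)})\le K\Big(\frac1{1+s}+\frac dn\Big)^3.\tag{2}$$

For fixed width, training loss $\varepsilon$ is thus reached in time $O(\min\{\varepsilon^{-1/3},\frac nd\log\frac1\varepsilon\})$ after the burn-in. The next theorem shows that the slow regime does occur.

**Theorem 3 (Lower bound).** *In the setting of Theorem 2, let $m\ge2$. There is $K'$, depending only on $m$ and $\sigma$, such that if $n\ge K'd$, then with probability at least $1-C_0me^{-c_0d}$,*
$$\widehat{\mathcal L}(\Theta^{(\tau)})\ge\frac1{K'(\mu\tau)^3}\qquad\text{whenever}\quad K'\le\mu\tau\le\frac n{K'd}.$$

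Hence neither the exponent $3$ nor the order $d/n$ in the first bound of (2) can be improved.

**Theorem 4 (General teachers).** *Let $K=(2m\kappa)^{C_0}$, $n\ge Kd$ and $\mu\le1/K$. With probability at least $1-C_0ke^{-c_0d}$, GD started at any point within $1/K$ of any $\kappa$-regular minimizer converges to a point of $\mathcal S$, and (2) holds with $T=0$.*

The radius does not shrink with $n$, so convergence results for the population loss transfer to finite samples.

**Corollary 5.** *Suppose the population gradient flow from a fixed $\Theta^{(0)}$ keeps every $w_j\neq0$ and converges to a regular minimizer. There is $K$, depending only on $v^{(0)}$ and the inner products among the $a_l$ and $w_j^{(0)}$, with the following property. If $n\ge Kd$ and $\mu\le1/K$, then with probability at least $1-C_0ke^{-c_0d}$, GD from $\Theta^{(0)}$ satisfies (2) for some $T\le K/\mu$.*

These results assume noiseless labels and positive outer weights. Convergence from random initialization is proved only for $k=1$, and the power of $m$ is not optimized. We do not prove a matching lower bound for the limiting test loss.

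## 4 Related Work

**Over-parameterized teacher–student models.** The closest work is that of Xu and Du [2]. For $k=1$, $\iota=0$ and the population loss, they prove an $O(s^{-3})$ upper bound for GD and a matching lower bound for gradient flow. Theorems 2 and 3 treat a reused sample of size linear in $d$, allow both layers to learn, and locate the time at which that law ends.

Zhou, Ge and Jin [5] and Zhou and Ge [6] prove sublinear local convergence for several teacher neurons. Zhu, Liu and Cevher [7] treat orthogonal teachers after weak alignment. These analyses are based on the population loss. Davis, Drusvyatskiy and Jiang [8] obtain a nearly linear local rate on the population loss by using adaptive step sizes, whereas our step size is constant.

**Finite-sample guarantees.** Linear convergence is known under exact parameterization [1, 3, 9], and in the kernel regime, where the width grows with $n$ [14]. Small-initialization analyses of wider students assume orthogonal inputs [10], inputs correlated with the teacher [11], or a margin around the teacher's hyperplane [12]. Those assumptions keep the relevant activation cell large. For Gaussian inputs its angular width is $O(d/n)$. Akiyama and Suzuki [13] use polynomially many samples, an explicit regularizer and norm-dependent steps.

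**Techniques.** The division into phases and the use of uniform half-space concentration come from [1]. Their concentration lemma is a form of the weight distribution condition of [15, 16]. Splitting the residual into averaged neurons and nonnegative hinges is due to [5] and is also used in [2]. That activation cells have width about $d/n$ is familiar from one-bit sensing [17].

Lemma 8 is a quantitative Hoffman bound [18]. Lemma 11(c) is a weighted restricted eigenvalue inequality in the spirit of [20], proved with Gordon's theorem [19]. The first inequality of Theorem 1 is an aiming condition in the sense of [21].

## 5 Overview and Key Ideas of the Proof

The trajectory in Theorem 2 has three phases.

1. **Alignment.** The neurons turn toward $a$ while the network output is negligible.
2. **Growth.** They grow at comparable rates and approach a regular minimizer.
3. **Local refinement.** They draw together at rate $1/s$ until their spread is of order $d/n$. They then converge geometrically to $\mathcal S$.

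### 5.1 Notation

Put $\alpha=d/n$. In the local analysis, $C$ and $1/c$ denote positive quantities bounded by $(2m\kappa)^{O(1)}$. We work within distance $\rho_0$ of a $\kappa$-regular minimizer $\Theta^*$. The quantities $C,c$ do not depend on $\rho_0,\alpha,\mu$, and we take these three to be at most a sufficiently large negative power of $2m\kappa$.

For a teacher neuron $a_l$, let $\bar a_l=a_l/\|a_l\|$, let $\Pi$ be the projection onto $a_l^\perp$, and set
$$t=|\bar a_l^\top x|,\qquad z=-\operatorname{sgn}(a_l^\top x)\,\Pi x .$$
Then $z$ is standard Gaussian on $a_l^\perp$ and independent of $t$. Almost surely $t_i>0$ for every sample.

For $l=l(j)$, write the effective weight as $\tilde w_j=v_jw_j=q_j\bar a_l+h_j$ with $h_j\perp a_l$. Near $\Theta^*$ we have $c\le q_j\le C$ and $\|h_j\|\le q_j$. Define
$$r_l=\sum_{l(j)=l}\tilde w_j-a_l,\qquad H_j=(h_j^\top z-q_jt)_+,\qquad H=\sum_jH_j,$$
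and put $\zeta=\max_j\|h_j\|$ and $\omega=\zeta+\alpha$. Since $\phi(\tilde w_j^\top x)=\mathbb 1\{a_l^\top x\ge0\}\tilde w_j^\top x+H_j$,
$$R=\Lambda_r+H,\qquad H\ge0 .$$
The function $H$ is supported on the union of wedges $\mathcal W=\bigcup_j\{h_j^\top z\ge q_jt\}$. Outside $\mathcal W$, every neuron has the same activation as its teacher.

### 5.2 The Alignment and Growth Phases

Here $k=1$. Let $\theta_j=\angle(w_j,a)$, $M_j=v_j\|w_j\|$ and $M=\sum_jM_j$. Fix $\epsilon=(2m)^{-A}$ for a large absolute constant $A$. The constant $C_0$ in Theorem 2 is chosen after $A$. In the next two lemmas, implied constants are absolute and independent of $A$. Both hold with the probability stated in Theorem 2.

**Lemma 6 (Alignment).** *Let $T_1$ be the first iteration with $M\ge\epsilon^2$. Then $\mu T_1=O(\log(1/\sigma))$. At that iteration, $\theta_j=O(\epsilon^2)$ and $M_j\asymp\epsilon^2/m$ for all $j$.*

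**Lemma 7 (Growth).** *Let $T$ be the first iteration with $M\ge1-\epsilon$. Then $\mu T=O(\log(1/\sigma))$, and $\Theta^{(T)}$ is within $O(\epsilon)$ of an $O(m)$-regular minimizer.*

### 5.3 The Local Refinement Phase

The central step bounds the distance $D$ to $\mathcal S$ by the hinges observed on the sample.

**Lemma 8 (Error bound).** *Within $\rho_0$ of $\Theta^*$:*

1. $c(\|r\|^2+\|H\|_n^2)\le\widehat{\mathcal L}\le C(\|r\|^2+\|H\|_n^2)$;
2. $D\le C(\|r\|+\zeta)$, $\ \zeta\le C(D+\alpha)$, *and* $\|H\|_n\le C\sqrt\omega\min(D,\zeta)$;
3. $D\le C\|r\|+C\omega^{-1/2}\|H\|_n$.

Part 3 reflects the population geometry when $\zeta\gg\alpha$. For $\zeta\lesssim\alpha$ it is a finite-sample effect, and it produces the linear rate. The mismatch $r$ relaxes on a faster time scale.

**Lemma 9 (Mismatch).** *There is a norm $|\cdot|$ with $c\|r\|\le|r|\le C\|r\|$, and a constant $c_1\ge c$, such that within $\rho_0$ of $\Theta^*$,*
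$$|r^+|\le(1-c_1\mu)|r|+C\mu\|H\|_n .$$

### 5.4 Uniform Concentration

Let $\Sigma_n(u,u')=\mathbb E_n[\mathbb 1\{u^\top x\ge0\}\mathbb 1\{u'^\top x\ge0\}xx^\top]$.

**Lemma 10 (Tinaz, Xie and Soltanolkotabi [1]).** *Let $\delta\in(0,\frac12)$ and $n\ge C_0d\,\delta^{-2}\log^2(1/\delta)$. With probability at least $1-3e^{-c_0d}$, we have $\|\Sigma_n(u,u')-\mathbb E\Sigma_n(u,u')\|\le\delta$ for all unit $u,u'$.*

This suffices for the first two phases. The last phase needs an error proportional to the width of the wedge, down to width $d/n$.

**Lemma 11 (Thin wedges).** *Fix one teacher direction and let $n\ge C_0d$. With probability at least $1-C_0e^{-c_0d}$, we have $\|\mathbb E_nxx^\top\|\le4$, and the following hold for all $h\perp a_l$ with $\|h\|\le1$ and all $\xi\in\mathbb R^n$:*

- *(a)* $\big\|\mathbb E_n[xx^\top\mathbb 1\{h^\top z\ge t\}]\big\|\le C_0(\|h\|+\alpha)$;
- *(b)* $\mathbb E_n(h^\top z-t)_+^2\ge c_0\|h\|^3$ *if* $\|h\|\ge C_0\alpha$;
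- *(c)* $\sqrt d\,\|\xi\|\le C_0\big\|\sum_i\xi_iz_i\big\|+C_0\alpha^{-1}\sum_it_i|\xi_i|$.

Lemmas 8 and 9 and Theorems 1 and 4 are deterministic on one event: Lemma 11 holds for each $a_l$, and Lemma 10 holds with $\delta=1/(4m\kappa)$. This event does not depend on $\Theta^*$.

## References

[1] B. Tinaz, C. Xie, M. Soltanolkotabi. When both layers learn: training dynamics of representing linear models via ReLU networks. arXiv:2606.04476, 2026.

[2] W. Xu, S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. COLT, 2023.

[3] M. Soltanolkotabi. Learning ReLUs via gradient descent. NeurIPS, 2017.

[4] I. Safran, G. Yehudai, O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. COLT, 2021.

[5] M. Zhou, R. Ge, C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. COLT, 2021.

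[6] M. Zhou, R. Ge. How does gradient descent learn features: a local analysis for regularized two-layer neural networks. arXiv:2406.01766, 2024.

[7] Z. Zhu, F. Liu, V. Cevher. How gradient descent balances features: a dynamical analysis for two-layer neural networks. ICLR, 2025.

[8] D. Davis, D. Drusvyatskiy, L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. Preprint, 2024.

[9] K. Zhong, Z. Song, P. Jain, P. Bartlett, I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. ICML, 2017.

[10] E. Boursier, L. Pillaud-Vivien, N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. NeurIPS, 2022.

[11] D. Chistikov, M. Englert, R. Lazić. Learning a neuron by a shallow ReLU network: dynamics and implicit bias for correlated inputs. NeurIPS, 2023.

[12] E. Boursier, N. Flammarion. Simplicity bias and optimization threshold in two-layer ReLU networks. ICML, 2025.

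[13] S. Akiyama, T. Suzuki. On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. ICML, 2021.

[14] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.

[15] P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. COLT, 2018.

[16] C. Daskalakis, D. Rohatgi, M. Zampetakis. Constant-expansion suffices for compressed sensing with generative priors. NeurIPS, 2020.

[17] L. Jacques, J. Laska, P. Boufounos, R. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. IEEE Trans. Inf. Theory, 2013.

[18] A. Hoffman. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards, 1952.

[19] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Geometric Aspects of Functional Analysis, 1988.

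[20] G. Raskutti, M. Wainwright, B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. JMLR, 2010.

[21] C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, Y.-A. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. NeurIPS, 2023.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Useful Calculations

**Population gradient.** For unit vectors $u,u'$ at angle $\theta$, a standard Gaussian computation gives
$$\psi(u,u'):=\mathbb E\big[\phi(u'^\top x)\mathbb 1\{u^\top x\ge0\}x\big]=\frac{(\pi-\theta)u'+\sin\theta\,u}{2\pi}=\frac{u'}2+O(\theta^2).$$
Let $u_j=w_j/\|w_j\|$. We have $g_j=\sum_{j'}\Sigma_n(u_j,u_{j'})\tilde w_{j'}-\sum_l\Sigma_n(u_j,\bar a_l)a_l$. Lemma 10 therefore gives
$$\Big\|g_j-\sum_{j'}M_{j'}\psi(u_j,u_{j'})+\sum_l\|a_l\|\psi(u_j,\bar a_l)\Big\|\le\delta\Big(\sum_{j'}|M_{j'}|+\sum_l\|a_l\|\Big).\tag{3}$$

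**The form $\Lambda_r$.** Suppose the hyperplanes $a_l^\perp$ are distinct. The gradient of $\Lambda_r$ jumps by $r_l$ across $a_l^\perp$, so $\mathbb E\Lambda_r^2>0$ for $r\neq0$. The components $r_l^\perp$ orthogonal to the span of the teacher contribute the separate term
$$\sum_{l,l'}\mathbb P(a_l^\top x\ge0,\ a_{l'}^\top x\ge0)\langle r_l^\perp,r_{l'}^\perp\rangle.$$
Hence $\kappa$ in condition 3 can be chosen to depend only on the angles between the $a_l$.

Since $\|\Lambda_r\|_n^2=\sum_{l,l'}r_l^\top\Sigma_n(\bar a_l,\bar a_{l'})r_{l'}$, on the event of Section 5.4 we have
$$c\|r\|^2\le\|\Lambda_r\|_n^2\le C\|r\|^2.\tag{4}$$

**Test loss.** The density of $t$ is at most $1$, so $\mathbb EH_j^2\le\mathbb E|h_j^\top z|^3/(3q_j)$. Thus
$$\mathcal L\le C(\|r\|^2+\zeta^3).\tag{5}$$

**Standard facts** [19, 22]. Let $G$ be a $p\times N$ standard Gaussian matrix and let $\mathcal A$ be a closed subset of the unit sphere of $\mathbb R^N$. Each of
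$$\|G\|\le\sqrt p+\sqrt N+u,\qquad \min_{\xi\in\mathcal A}\|G\xi\|\ge\sqrt{p-1}-\mathsf w(\mathcal A)-u\tag{6}$$
holds with probability at least $1-e^{-u^2/2}$. Here $\mathsf w(\mathcal A)=\mathbb E\max_{\xi\in\mathcal A}\langle\chi,\xi\rangle$ with $\chi\sim\mathcal N(0,I_N)$.

We also use the VC inequality. For $N\ge C_0d$ i.i.d. points in $\mathbb R^d$, with probability at least $1-e^{-c_0N}$, every half-space has empirical measure within $1/20$ of its probability.

## B Proof of the Thin Wedge Bounds (Lemma 11)

All constants in this section are absolute, and we may assume $d\ge8$. The bound on $\mathbb E_nxx^\top$ follows from (6).

Let $\beta$ range over the dyadic scales $\alpha,2\alpha,4\alpha,\dots$, and put $I(\beta)=\{i:t_i\le\beta\}$. Failure probabilities of the form $e^{-cn\beta}$ sum over these scales to at most $Ce^{-cd}$. By Chernoff's inequality we may therefore assume that $|I(\beta)|\le2n\beta$ at every scale, and that $|I(\beta)|\ge n\beta/4$ when $\beta\le1$.

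Condition on the $t_i$. Let $Z_S$ be the matrix with rows $z_i$, $i\in S$. By (6), we may assume $\|Z_{I(\beta)}\|^2\le Cn\beta$ at every scale.

**Part (a).** Let $\beta$ be the smallest scale with $\beta\ge\|h\|$, and let $S=\{i:h^\top z_i\ge t_i\}$. For $p\ge0$ let $S_p=S\cap(I(2^{p+1}\beta)\setminus I(2^p\beta))$. Then
$$|S_p|\,4^p\beta^2\le\|Z_{I(2^{p+1}\beta)}h\|^2\le C2^pn\beta^3,$$
so $|S_p|\le C2^{-p}n\beta$.

Let $\mathcal F_\beta$ be the family of all subsets of $[n]$ obeying these bounds in every shell. It depends only on the $t_i$, and its members have size at most $Cn\beta$. Shell $p$ has at most $2^{p+2}n\beta$ elements. The usual bound on binomial sums gives
$$\log|\mathcal F_\beta|\le2n\beta+Cn\beta\sum_{p\ge0}(p+1)2^{-p}\le Cn\beta .$$
Apply (6) with $u=C\sqrt{n\beta}$ and take a union bound. With failure probability $e^{-n\beta}$, every $S\in\mathcal F_\beta$ has $\|Z_S\|^2\le Cn\beta$.

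For our set $S$ we also have $\sum_{i\in S}t_i^2\le\|Z_Sh\|^2\le Cn\beta$. Since $x_i=\pm(t_i\bar a_l-z_i)$ and $\beta\le2(\|h\|+\alpha)$, part (a) follows.

**Part (b).** Choose a scale $\beta\in(\|h\|/4,\|h\|/2]$. If $\|h\|/\alpha$ exceeds a large constant, the VC inequality applies to $\{z_i:i\in I(\beta)\}$. A standard Gaussian exceeds $1$ with probability greater than $0.15$. So, uniformly in $h$, at least a tenth of these points satisfy $h^\top z_i\ge\|h\|$. Each of them contributes at least $\|h\|^2/4$, and $|I(\beta)|\ge n\|h\|/16$.

**Part (c).** Let $\lambda=128/\alpha$ and
$$\mathcal A=\Big\{\xi:\ \|\xi\|=1,\ \ \lambda\sum_it_i|\xi_i|\le\sqrt d/8\Big\}.$$
Unit vectors outside $\mathcal A$ satisfy (c) because of its second term. For $\xi\in\mathcal A$,
$$\langle\chi,\xi\rangle\le\frac{\sqrt d}8+\Big(\sum_i(|\chi_i|-\lambda t_i)_+^2\Big)^{1/2}.$$
Since $\mathbb E(|\chi_i|-b)_+^2\le e^{-b^2/2}$ for $b\ge0$, we obtain
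$$\mathsf w(\mathcal A)\le\frac{\sqrt d}8+\Big(\sum_ie^{-\lambda^2t_i^2/2}\Big)^{1/2}.$$
As a function of the $t_i$, the last sum has independent terms in $[0,1]$ and mean $n(1+\lambda^2)^{-1/2}\le d/128$. It is at most $d/64$ with probability $1-e^{-cd}$, and then $\mathsf w(\mathcal A)\le\sqrt d/4$.

Now (6), with $p=d-1$ and $u=\sqrt d/4$, gives $\|\sum_i\xi_iz_i\|\ge\sqrt d/4$ on $\mathcal A$. ∎

## C Proofs of the Key Lemmas

### C.1 Alignment (Lemma 6)

Constants in Sections C.1 and C.2 are absolute. Put $\delta=\epsilon^2/\log(1/\sigma)$. For large $C_0$, the assumptions of Theorem 2 ensure that Lemma 10 holds with this $\delta$, that $\mu\le\delta\sigma^{1-\iota}$, and that $\sigma$ is below any prescribed power of $\epsilon$.

With probability $1-Cme^{-cd}$, the initialization has $\sigma/2\le\|w_j\|\le2\sigma$ and $\theta_j\le2\pi/3$ for all $j$.

Let $b_j=v_j/\|w_j\|$, $\eta_j=\mu b_j$ and $\gamma_j=-\langle u_j,g_j\rangle$. The update (1) reads
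$$w_j^+=\|w_j\|(u_j-\eta_jg_j),\qquad v_j^+=v_j(1+\iota\mu\gamma_j/b_j).$$
While $M\le2$, (3) gives $\|g_j\|=O(1)$. For small $\eta_j$ it follows that
$$\log\frac{\|w_j^+\|}{\|w_j\|}=\eta_j\gamma_j+O(\eta_j^2),\qquad u_j^+=u_j-\eta_j(g_j+\gamma_ju_j)+O(\eta_j^2).\tag{7}$$
If $\iota=1$ and $b_j\in[\frac12,2]$, then also
$$\log\frac{b_j^+}{b_j}=-2\mu\gamma_j\sinh(\log b_j)+O(\mu^2),\qquad \log\frac{M_j^+}{M_j}=\mu\gamma_j(b_j+b_j^{-1})+O(\mu^2).\tag{8}$$

**Invariants.** We show by induction that before $T_1$,
$$\theta_j\le2\pi/3,\qquad \tfrac1{20}\le\gamma_j\le1,\qquad\eta_j\le2\delta .$$
By (3), $-g_j=\psi(u_j,a)+O(M+\delta)$. Hence
$$\gamma_j=\frac{(\pi-\theta_j)\cos\theta_j+\sin\theta_j}{2\pi}+O(M+\delta).$$
The fraction decreases from $1/2$ to a value above $0.054$ on $[0,2\pi/3]$. This gives the bound on $\gamma_j$, so all $\|w_j\|$ and $M_j$ increase.

If $\iota=0$, then $\eta_j\le2\mu/\sigma\le2\delta$. If $\iota=1$, then (8) gives $|\log b_j^+|\le(1-c\mu)|\log b_j|+O(\mu^2)$. Thus $b_j=1+O(\mu)$, and again $\eta_j\le2\delta$.

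The vector $u_j+\eta_j\psi(u_j,a)$ is a positive combination of $u_j$ and $a$, with coefficient at least $\eta_j/6$ on $a$. Its angle to $a$ is therefore at most $(1-c\eta_j)\theta_j$. Including the error term,
$$\theta_j^+\le(1-c\eta_j)\theta_j+O(\eta_j(M+\delta)).$$
This closes the induction. Since $M$ increases, it also gives
$$\theta_j^{(\tau)}\le\pi\exp\Big(-c\sum_{\tau'<\tau}\eta_j^{(\tau')}\Big)+O(M^{(\tau)}+\delta).\tag{9}$$

**The masses stay comparable.** If $\iota=0$, then (7) gives $M_j\asymp\sigma+\mu\tau$, so $\mu T_1=O(1)$.

If $\iota=1$, each $M_j$ grows by a factor of at least $1+c\mu$ per step. So $\mu T_1=O(\log(1/\sigma))$ and $\sum_{\tau<T_1}\mu(M+\delta)=O(\epsilon^2)$. By (9), $\sum_{\tau<T_1}\mu\theta_j=O(1)$. By (8),
$$\log(M_j^+/M_j)=\mu+O(\mu(\theta_j+M+\delta)).$$
The errors sum to $O(1)$, so all ratios $M_j/M_{j'}$ remain bounded.

In both cases $M_j\asymp\epsilon^2/m$ at $T_1$, and so $\|w_j\|\ge c\epsilon^2/m$. By (7), the sum in (9) is at least $\frac12\log(\|w_j\|/2\sigma)$. Since $\sigma$ is below a large power of $\epsilon$, we conclude that $\theta_j=O(\epsilon^2)$. ∎

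### C.2 Growth (Lemma 7)

Suppose that all $\theta_j\le\epsilon$ from $T_1$ up to the current iteration $\tau<T$. We show that the angles are then $O(\epsilon^2\log(1/\epsilon))$ at the next iteration, which closes the induction.

By (3), with $r=\sum_jM_ju_j-a$,
$$g_j=\frac r2+O(\epsilon^2),\qquad\gamma_j=\frac{1-M}2+O(\epsilon^2)=\frac{1-M}2\,(1+O(\epsilon))>0 .$$

**Case $\iota=0$.** Each $\|w_j\|$ increases by $\frac\mu2(1-M)(1+O(\epsilon))$ per step. The phase therefore lasts $O(\log(1/\epsilon)/(m\mu))$ steps and ends with $M_j\asymp1/m$. After $N$ steps, $\|w_j\|\ge c\min(\mu N,1/m)$.

We have $\Pi r^+=(1-m\mu/2)\Pi r+O(m\mu\epsilon^2)$, so $\|\Pi r\|=O(\epsilon^2)$. Thus $\Pi w_j$ moves by $O(\mu\epsilon^2)$ per step, and
$$\sin\theta_j=O(\epsilon^2)+\frac{O(\mu N\epsilon^2)}{\min(\mu N,1/m)}=O(\epsilon^2\log(1/\epsilon)).$$

**Case $\iota=1$.** Since $\gamma_j>0$, (8) shows that $|\log b_j|$ grows by at most $O(\mu^2)$ per step. For $O(\log(1/\epsilon)/\mu)$ steps we therefore have $b_j=1+O(\epsilon^2)$ and
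$$M_j^+=M_j\big(1+\mu(1-M)+O(\mu\epsilon^2)\big).$$
This logistic recursion reaches $1-\epsilon$ within that many steps, and the ratios $M_j/M_{j'}$ remain bounded.

Let $u_j^\perp=\Pi u_j$ and $\bar u=\sum_j(M_j/M)u_j^\perp$. By (7),
$$(u_j^\perp)^+=u_j^\perp-\frac\mu2\big(M\bar u+(1-M)u_j^\perp\big)+O(\mu\epsilon^2).$$
Thus $\bar u^+=(1-\mu/2)\bar u+O(\mu\epsilon^2)$, and each $\|u_j^\perp-u_{j'}^\perp\|$ grows by at most $O(\mu\epsilon^2)$ per step. Hence $\sin\theta_j=O(\epsilon^2\log(1/\epsilon))$.

In both cases the angles move by $O(\delta)$ per step, so they stay acute and the bound on the sines closes the induction.

At iteration $T$, set $v_j^*=v_j$ and $w_j^*=\|w_j\|a/M$. This is an $O(m)$-regular minimizer within $O(\epsilon)$ of $\Theta^{(T)}$. ∎

### C.3 The Error Bound (Lemma 8)

Applying Lemma 11(a) to each $h_j/q_j$ gives
$$\|\mathbb E_n[xx^\top\mathbb 1_{\mathcal W}]\|\le C\omega,\qquad\text{and hence}\qquad\|\Lambda_r\mathbb 1_{\mathcal W}\|_n\le C\sqrt\omega\,\|r\|.\tag{10}$$
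Since $H\ge H_j\ge0$, Lemma 11(b) gives a constant $C_1\le C$ such that
$$\|H\|_n^2\ge c\zeta^3\qquad\text{if }\zeta\ge C_1\alpha.\tag{11}$$

**Part 1.** By (10), $|\mathbb E_n[\Lambda_rH]|\le C\sqrt\omega\|r\|\|H\|_n$. Expand $\|\Lambda_r+H\|_n^2$ and use (4).

**Part 2.** Keep $v$ fixed, and subtract $r_l/m_l$ from each of the $m_l$ effective weights assigned to $a_l$. Write the result as $q_j'\bar a_l+h_j'$. Then $\sum_{l(j)=l}h_j'=0$. Dropping the $h_j'$ yields a point of $\mathcal S$, so $D\le C(\|r\|+\zeta)$.

The point $\bar\Theta$ lies within $2\rho_0$ of $\Theta^*$, and its hinges vanish on the sample. By (11), its transverse components have norm at most $C_1\alpha$. Hence $\zeta\le C(D+\alpha)$.

Let $\hat w_j=\bar v_j\bar w_j$ be the effective weights of $\bar\Theta$. Since $\hat w_j\in\mathcal C_{l(j)}$, on the sample we have $H_j\le|(\tilde w_j-\hat w_j)^\top x|\mathbb 1_{\mathcal W}$. Also $H_j\le|h_j^\top x|\mathbb 1_{\mathcal W}$. Now apply (10).

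**Part 3.** If $\zeta\le\|r\|$, the claim follows from part 2. If $\zeta\ge C_1\alpha$, it follows from part 2 and (11). So assume $\|r\|\le\zeta\le C_1\alpha$.

Then $\|h_j'\|\le C\alpha$. By Lemma 11(a), the shifted hinges $H_j'=(h_j'^\top z-q_j't)_+$ satisfy
$$\|H_j'\|_n\le\|H\|_n+C\sqrt\alpha\,\|r\|.\tag{12}$$

Fix $l$, and let $j,j'$ range over its neurons. Let $(\bar h_j)$ be the Euclidean projection of $(h_j')$ onto the polyhedron
$$\Big\{(h_j):\ h_j\perp a_l,\ \ \sum_jh_j=0,\ \ h_j^\top z_i\le q_j't_i\ \text{ for all }i,j\Big\}.$$
It contains $0$, so $\|\bar h_j\|\le C\alpha$. Put $e_j=h_j'-\bar h_j$ and $E^2=\sum_j\|e_j\|^2$.

The optimality conditions provide vectors $\nu_j\in\mathbb R^n_{\ge0}$ and a vector $\lambda$ such that
$$e_j=\sum_i\nu_{ji}z_i-\lambda,\qquad \nu_{ji}\,(\bar h_j^\top z_i-q_j't_i)=0 .$$
We bound these multipliers in three steps.

*Weighted $\ell_1$ norm.* Since $\sum_j\bar h_j=0$,
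$$\sum_{j,i}q_j't_i\nu_{ji}=\sum_j\langle e_j,\bar h_j\rangle\le C\alpha E .$$

*Differences.* Apply Lemma 11(c) to $\xi=\nu_j-\nu_{j'}$, for which $\sum_i\xi_iz_i=e_j-e_{j'}$. With the previous display, this gives $\|\nu_j-\nu_{j'}\|\le CE/\sqrt d$.

*Euclidean norm.* For each $i$ we have $\sum_j\bar h_j^\top z_i=0<\sum_jq_j't_i$. So constraint $i$ is slack for some $j'$, and $\nu_{j'i}=0$. Consequently
$$\|\nu_j\|^2\le\sum_{j'}\|\nu_j-\nu_{j'}\|^2\le CE^2/d .$$

Finally, since $\sum_je_j=0$,
$$E^2=\sum_{j,i}\nu_{ji}z_i^\top e_j=\sum_{j,i}\nu_{ji}(h_j'^\top z_i-q_j't_i)\le\sqrt n\sum_j\|\nu_j\|\|H_j'\|_n\le\frac{CE}{\sqrt\alpha}\sum_j\|H_j'\|_n .$$
By (12), $E\le C\alpha^{-1/2}\|H\|_n+C\|r\|$.

Taken over all $l$, the effective weights $q_j'\bar a_l+\bar h_j$ define a point of $\mathcal S$. Since $\omega\le C\alpha$ in this case, part 3 follows. ∎

### C.4 The Mismatch (Lemma 9)

From (1),
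$$\tilde w_j^+=\tilde w_j-\mu(v_j^2I+\iota w_jw_j^\top)g_j+\iota\mu^2v_j\langle w_j,g_j\rangle g_j .$$
Let $\mathcal G$ be the symmetric operator with $\langle r,\mathcal Gr\rangle=\|\Lambda_r\|_n^2$. Let $\mathcal M$ be block diagonal with blocks $\sum_{l(j)=l}(v_j^{*2}I+\iota w_j^*w_j^{*\top})$. Both have spectrum in $[c,C]$.

The activations of $w_j$ and $a_{l(j)}$ agree outside $\mathcal W$. So (10) gives $\|g_j-(\mathcal Gr)_{l(j)}\|\le2\|H\|_n+C\omega\|r\|$. Also $\|g_j\|\le C\rho_0$. Summing over each group of neurons,
$$\|r^+-(I-\mu\mathcal M\mathcal G)r\|\le C\mu(\rho_0+\alpha)\|r\|+C\mu\|H\|_n .$$
In the norm $|r|=\|\mathcal M^{-1/2}r\|$, the map $I-\mu\mathcal M\mathcal G$ contracts by a factor $1-c\mu$. This absorbs the first error term. ∎

## D Proofs of the Main Theorems

### D.1 Proof of Theorem 1

Parts 1 and 3 of Lemma 8 give $\omega D^2\le C\widehat{\mathcal L}$. By part 2, either $D\le C\zeta$, or $D\le C\|r\|$ and hence $D^3\le C\|r\|^2$. In both cases
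$$(D+\alpha)D^2\le C\widehat{\mathcal L}.\tag{13}$$

For the other inequality, recall that $\hat w_j=\bar v_j\bar w_j$. A direct expansion gives
$$\langle\nabla\widehat{\mathcal L},\Theta-\bar\Theta\rangle=\sum_j\langle g_j,\tilde w_j-\hat w_j\rangle+\sum_j(v_j-\bar v_j)\langle g_j,w_j-\bar w_j\rangle .$$
We have $\|g_j\|\le2\|R\|_n$. By (13), the second sum is at most $C\widehat{\mathcal L}^{1/2}D^2\le C\sqrt D\,\widehat{\mathcal L}$ in absolute value.

Since $\bar\Theta$ interpolates the data, the first sum equals $\mathbb E_n[R(R+Q)]$, where
$$Q=\sum_j\big(\phi(\hat w_j^\top x)-\mathbb 1\{w_j^\top x\ge0\}\hat w_j^\top x\big)\ge0 .$$
Suppose the $j$-th term of $Q$ is nonzero at a sample. Then $\hat w_j^\top x$ is nonzero, so it has the teacher's sign, and $w_j$ has the opposite activation. The sample thus lies in $\mathcal W$, and the term is at most $|(\tilde w_j-\hat w_j)^\top x|$. By (10),
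$$\|Q\|_n\le C\sqrt\omega\,D\le C\widehat{\mathcal L}^{1/2}.$$
Since $HQ\ge0$, another use of (10) gives
$$\mathbb E_n[RQ]\ge\mathbb E_n[\Lambda_rQ]\ge-C\sqrt\omega\,\widehat{\mathcal L}.$$
Altogether the inner product is at least $(2-C\sqrt\omega-C\sqrt D)\widehat{\mathcal L}\ge\widehat{\mathcal L}$. ∎

### D.2 Proof of Theorem 4

Within $\rho_0$ of $\Theta^*$ we have $\|\nabla\widehat{\mathcal L}\|^2\le C\widehat{\mathcal L}$. Theorem 1 then gives
$$(D^+)^2\le\|\Theta^+-\bar\Theta\|^2\le D^2-\mu\widehat{\mathcal L}.\tag{14}$$

**The iterates stay in the neighborhood.** If $D=0$, GD has stopped. Otherwise (13) and (14) give
$$\sqrt D-\sqrt{D^+}\ge\frac{\mu\widehat{\mathcal L}}{4D^{3/2}}\ge c\mu\widehat{\mathcal L}^{1/2}\ge c\|\Theta^+-\Theta\| .$$
So the path up to any exit from the neighborhood has length at most $C\sqrt{D^{(0)}}$. If the initial distance to $\Theta^*$ is at most $c\rho_0^2$, there is no exit. The path has finite length, so the iterates converge.

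**Rates.** By (13) and (14), $D^+\le(1-c\mu(D+\alpha))D$. This implies both $1/D^+\ge1/D+c\mu$ and $D^+\le e^{-c\mu\alpha}D$. Use the first on the first half of the iterations and the second on the rest. With $s=\mu\tau$, we get
$$D^{(\tau)}\le C(1+s)^{-1}e^{-c\alpha s}.$$
In particular the limit lies in $\mathcal S$.

By Lemma 8, $\|H\|_n^2\le C(D+\alpha)D^2$. Absorbing a factor $1+\alpha(1+s)$ into the exponential,
$$\|H\|_n^2\le C(1+s)^{-3}e^{-c\alpha s}.$$
Unroll Lemma 9 and split the resulting sum at time $s/2$. The early terms contribute at most $Ce^{-cs}$ to $|r|$, so $\|r\|^2$ obeys a bound of the same form as $\|H\|_n^2$.

The training bound in (2) now follows from part 1 of Lemma 8. The test bound follows from (5) and $\zeta\le C(D+\alpha)$. ∎

### D.3 Proofs of Theorem 2 and Corollary 5

For Theorem 2, choose $A$ so large that the distance $O(\epsilon)$ in Lemma 7 is within the radius of Theorem 4 for $\kappa=O(m)$. Theorem 4 holds simultaneously for all regular minimizers and starting points, so it applies from iteration $T$.

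For Corollary 5, choose a time $S$ at which the population flow is within half that radius of its limit. The flow stays in the span of the $a_l$ and $w_j^{(0)}$. It is determined by their inner products and $v^{(0)}$, so $S$ does not depend on $d$.

On $[0,S]$ the parameters are bounded and the $\|w_j\|$ are bounded below. By the formula for $\psi$, the population gradient is Lipschitz near this path, with a dimension-free constant. By (3), GD is an Euler scheme for the flow with gradient error $O(\delta)$. Grönwall's inequality bounds its deviation at time $S$ by $O(\mu+\delta)$. Take $\mu$ and $\delta$ small and apply Theorem 4. ∎

### D.4 Proof of Theorem 3

Here $C',c'$ may depend on $m$ and $\sigma$. Let $p_j=\Pi w_j/v_j$, and define the spread $\Delta=\max_{j,j'}\|p_j-p_{j'}\|$. The update is
$$p_j^+=\frac{p_j-\mu\Pi g_j}{1-\iota\mu\langle w_j,g_j\rangle/v_j}.\tag{15}$$

**Step 1: once the spread dominates the mismatch, it continues to do so.** Let $\tau\ge T$. Since $h_j=v_j^2p_j$ and $\sum_jh_j=\Pi r$,
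$$c\Delta\le\zeta\le C(\Delta+|r|).$$
By (10) and Lemma 8, $\|g_j\|\le C(\Delta+|r|)$ and
$$\|g_j-g_{j'}\|\le C\sqrt\omega\,\|R\mathbb 1_{\mathcal W}\|_n\le C\omega(\Delta+|r|).$$
Substitute these bounds into (15), and use $\|H\|_n\le C\sqrt\omega\,\zeta$ in Lemma 9. This gives
$$\Delta^+\ge\Delta-C\mu(\Delta+|r|+\alpha)(\Delta+|r|),\qquad |r^+|\le\Big(1-\frac{c_1\mu}2\Big)\max(|r|,\Delta).\tag{16}$$
As $\rho_0$ and $\alpha$ are small, the condition $|r|\le\Delta$ persists once it holds. Until it holds, $|r|$ contracts by $1-c_1\mu/2$ per step.

**Step 2: the spread dominates within bounded time.** Let $Y$ be the matrix with rows $p_j$, and let $\theta_{jj'}=\angle(w_j,w_{j'})$. Apply Lemma 10 with an accuracy $\delta'$ to be chosen. By (3), up to an error $O(\delta')$, the vector $\Pi g_j$ equals
$$\sum_{j'}\frac{(\pi-\theta_{jj'})v_{j'}^2}{2\pi}\,p_{j'}+\frac{b_j}{2\pi}\Big(\sum_{j'}M_{j'}\sin\theta_{jj'}-\sin\theta_j\Big)p_j .$$
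So (15) takes the form
$$Y^+=(I-\mu B_\tau)Y+\mu E_\tau,\qquad\|E_\tau\|\le C'\delta',\quad\|B_\tau\|\le C',\quad\mu\|B_\tau\|\le\tfrac12 .$$
For $\tau\ge T$, the matrix $B_\tau$ is within $C\rho_0$ of the matrix $B^*$ with entries $B^*_{jj'}=v_{j'}^{*2}/2$.

Let $\tilde Y$ follow this recursion with the same $B_\tau$ and the same initial value, but with $E_\tau=0$. With probability $1-C_0e^{-c_0d}$, the initial vectors $a,u_1,u_2$ have pairwise inner products at most $1/4$ in absolute value. The second singular value of $\tilde Y$ is then at least $c'$ initially. Since $\mu T\le C'$, the same holds at iteration $T$ with a smaller $c'$.

We can therefore choose a unit vector $e$ such that $y=\tilde Ye$ satisfies $\|y\|\ge c'$ and $\sum_jv_j^{*2}y_j=0$ at iteration $T$.

Let $\bar y$ be the mean of $y$ with weights proportional to $v_j^{*2}$, and let $o=\max_jy_j-\min_jy_j$. The map $I-\mu B^*$ preserves $o$ and contracts $\bar y$. Therefore
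$$|\bar y^+|\le(1-c\mu)|\bar y|+C\mu\rho_0(o+|\bar y|),\qquad o^+\ge o-C\mu\rho_0(o+|\bar y|).$$
For small $\rho_0$, induction gives $|\bar y|\le o$ and $o^{(\tau)}\ge c'(1-c_1\mu/4)^{\tau-T}$.

This decay is slower than the contraction of $|r|$ in Step 1. Choose $S\le C'$ so that, after $\lceil S/\mu\rceil$ steps, half of this lower bound exceeds $|r^{(T)}|(1-c_1\mu/2)^{\tau-T}$.

On this bounded horizon $\|Y-\tilde Y\|\le C'\delta'$. Choose $\delta'$ small enough that $\Delta\ge o/2$ throughout it; this requires only $n\ge C'd$. It follows that at some iteration $\tau_1\ge T$ with $\mu\tau_1\le C'$, we have $|r|\le\Delta$ and $\Delta\ge c'$.

**Step 3: conclusion.** From $\tau_1$ on, (16) gives $\Delta^+\ge(1-C\mu(\Delta+\alpha))\Delta$. While $\Delta\ge\alpha$, this implies $1/\Delta^+\le1/\Delta+C\mu$. For $K'$ large and $K'\le\mu\tau\le1/(K'\alpha)$, we therefore have
$$\zeta\ge c\Delta\ge\frac{c'}{\mu\tau}\ge C_1\alpha .$$
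By (11) and part 1 of Lemma 8, $\widehat{\mathcal L}\ge c\zeta^3\ge c'(\mu\tau)^{-3}$. ∎
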